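# Sharp Approximation Exponents for Soft-Argmin Policies with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual loss predictor (CLP) of Zenati et al. selects a continuous action by averaging $m$ anchor points with softmax weights. It was proposed as a remedy for discretization, which loses $O(m^{-2/k})$ against the greedy policy for smooth losses on $[0,1]^k$. We determine how much CLP can gain. First, we construct a smooth, well-specified environment in which the best CLP policy with affine scores loses $\Theta(m^{-4/k})$. The lower bound holds for all anchors, temperatures and parameters, and comes from a jump of the greedy action across a curved surface. Second, we consider losses that are affine in the context, with $s\ge3$ derivatives in the action, nondegenerate interior near-minimizers and margin exponent $\alpha$. Their worst-case error with affine scores, over all context dimensions, is $m^{-2\min(1+\alpha,\,s-1)/k+o(1)}$. Finally, with quadratic scores, the exponent in our example with scalar actions is exactly $10$. The upper bounds use a regular grid of anchors, and allow an intercept and parameters of unrestricted norm.

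## 1 Introduction

Learning a policy from logged data requires a policy class. With continuous actions, the simplest choice is to keep $m$ actions and select among them. Zenati et al. (2025) propose to average these $m$ *anchor points* instead, with weights given by a soft-argmin of a kernel loss predictor. In their experiments, this CLP model needs far fewer anchors than discretization needs buckets.

Their excess risk bound compares the learned policy with other CLP policies, and its complexity term is linear in $m$. The model, however, is designed to approximate the greedy policy. It therefore matters how fast the best CLP policy approaches the greedy one as $m$ grows. No estimator, optimizer or amount of data can reduce this error.

We obtain the following findings.

1. *A curved switch limits the gain.* Suppose that the greedy action jumps between two nondegenerate minima across a surface that is strongly convex in $r$ directions, and that the context density is bounded below there. Every CLP policy with affine scores then loses $\Omega(m^{-4/r})$, however smooth the loss is (Section 4).

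2. *CLP can square the discretization error.* In a well-specified example with $k$-dimensional actions, discretization loses $\Theta(m^{-2/k})$ and CLP with affine scores loses $\Theta(m^{-4/k})$. On the grid, the soft-argmin of the true loss loses $\Omega(m^{-2/k})$ at every temperature, so the gain requires other scores. For $k=1$, quadratic scores give $m^{-10+o(1)}$ (Section 5).

3. *Margin and smoothness determine the worst case.* For well-specified losses with nondegenerate interior near-minimizers, we find the exact exponent of CLP with affine scores, uniformly in the context dimension. Without a margin condition, it is the exponent of discretization (Section 5).

## 2 Related Work

Statistical guarantees for continuous-action policies are usually relative to the best policy in a class (Kallus and Zhou, 2018; Zenati et al., 2025). In reinforcement learning, Pan et al. (2020) bound the difference between softmax and maximum values in terms of the temperature. Yi et al. (2026) compare categorical and continuous outputs on smooth and steep targets. That a soft-argmin can fall between two modes is a familiar observation (Kendall et al., 2017). We are not aware of sharp rates in the number of anchors when all scores are optimized.

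The CLP mean is a softmax-gated mixture of constant experts. Zeevi et al. (1998) and Jiang and Tanner (1999) give upper bounds for mixtures of experts with smooth targets, with exponents that deteriorate with the context dimension. In contrast, the greedy policy of a smooth loss may be discontinuous, and our upper bound in Proposition 5.3 does not depend on that dimension.

The closest lower bounds concern hard partitions. Polytopes with $m$ facets approximate an $r$-dimensional sphere to accuracy of order $m^{-2/r}$ (Dudley, 1974; Gruber, 1993), and Davydov (2012) proves a saturation result for piecewise constants on convex partitions. We show that overlapping softmax weights cannot resolve a jump more finely than polytopes do.

We borrow several ideas. Cutting small cells along an approximate boundary comes from wedgelets (Donoho, 1999). The margin condition is of the type used by Audibert and Tsybakov (2007). Hiding bumps from linear measurements is standard in information-based complexity (Novak, 1988). For polynomial scores we use the Gumbel representation of the softmax (McFadden, 1974), Davenport–Schinzel bounds (Szemerédi, 1974), and an order-of-contact count in the spirit of Bombieri and Pila (1989).

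## 3 Modeling of the Approximation Problem

### 3.1 Background

Contexts $x\in\mathbb R^d$ have law $P$, and $\eta(x,a)$ is the expected loss of action $a$. A policy draws $a\sim\mathcal N(\mu(x),\sigma^2I)$, where $\sigma\ge0$ is fixed and $\mu$ takes values in $\mathcal A=[0,1]^k$. With $Z$ standard Gaussian, set
$$f(x,b)=\mathbb E\,\eta(x,b+\sigma Z),\qquad e(x,b)=f(x,b)-\min_{\mathcal A}f(x,\cdot),\qquad \mathcal E(\mu)=\mathbb E_P\,e(x,\mu(x)).$$
Thus $\mathcal E$ is the excess risk over the greedy policy with the same exploration noise. An *environment* is a pair $(P,f)$, with $f$ continuous and bounded on $\operatorname{supp}P\times\mathcal A$.

**The CLP model.** Given anchors $a_1,\dots,a_m\in\mathcal A$, the CLP mean is
$$\mu(x)=\sum_{j=1}^m a_jp_j(x),\qquad p_j(x)=\frac{e^{\ell_j(x)}}{\sum_i e^{\ell_i(x)}}.\tag{1}$$
The *scores* are $\ell_j(x)=-\gamma\langle\beta,\psi_{\mathcal X}(x)\otimes\psi_{\mathcal A}(a_j)\rangle$. Here $\gamma$ is the temperature parameter, $\psi_{\mathcal X}$ is a linear or quadratic embedding, and $\psi_{\mathcal A}$ is the Nyström embedding of a Gaussian kernel at the anchors.

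We include a constant feature in $\psi_{\mathcal X}$. For distinct anchors the vectors $\psi_{\mathcal A}(a_j)$ are linearly independent. The scores are therefore arbitrary polynomials of degree at most $q$, with $q=1$ or $q=2$.

For any $q\geq1$, let $E_m^{(q)}$ be the infimum of $\mathcal E(\mu)$ over all such scores and all choices of $m$ anchors. Let $G_m^{(q)}\ge E_m^{(q)}$ be the infimum when the anchors form the regular grid with $\lfloor m^{1/k}\rfloor$ points per side, endpoints included. We prove lower bounds for $E_m^{(q)}$ and upper bounds for $G_m^{(q)}$. All bounds are for large $m$, with positive constants $c,C$ that do not depend on $m$, the anchors or the scores.

**Discretization.** A discretized policy draws its mean from $m$ fixed points, by any context-dependent rule. If $f(x,\cdot)$ has uniformly bounded second derivatives, the best point of a grid of spacing $h$ has excess loss $O(h^2)$. Indeed, rounding a minimizer changes only coordinates in which the derivative vanishes. This gives the baseline $O(m^{-2/k})$.

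### 3.2 Switches of the Greedy Policy

**Definition 3.1 (Switch).** A context $x_0$ is a *switch* if:

- $f$ is $C^3$ in $(x,a)$ for $x$ near $x_0$;
- $f(x_0,\cdot)$ has exactly two global minimizers $b_-^0,b_+^0$, both interior and with positive definite Hessians;
- $\nabla_xf(x_0,b_-^0)\ne\nabla_xf(x_0,b_+^0)$.

The two minimizers continue to local minimizers $b_\pm(x)$. Put $g(x)=f(x,b_-(x))-f(x,b_+(x))$. The *switching surface* is $\{g=0\}$. The *index* of the switch is the largest dimension of a subspace of $\nabla g(x_0)^\perp$ on which $\nabla^2g(x_0)$ is positive or negative definite. The switch is *visible* if $P$ has a density bounded below near $x_0$.

In particular, any nonzero curvature at $x_0$ gives index at least one.

**Example 3.1.** Fix distinct interior points $b_\pm^0$, and write $y=a-b_-^0$. Let $W\ge0$ be smooth and vanish only at these two points, with
$$W=\tfrac12|a-b_+^0|^2\ \text{ near }b_+^0,\qquad W=\sum_i\big[(1+y_i)\log(1+y_i)-y_i\big]\ \text{ near }b_-^0.$$
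Let $\chi$ be smooth, equal to $1$ near $b_-^0$ and to $0$ near $b_+^0$. For $x=(u,t)\in\mathbb R^k\times\mathbb R$, set
$$f(x,a)=W(a)+\chi(a)\,(t-\langle u,y\rangle).$$
This loss is affine in $x$. For small $x$, the minimizer near $b_-^0$ has $y_i=e^{u_i}-1$, so that
$$g(u,t)=t-\sum_i(e^{u_i}-1-u_i).$$
The origin is a switch of index $k$.

## 4 On the Limits of Soft-Argmin Policies

### 4.1 Affine Scores

Our main lower bound applies to each environment separately.

**Proposition 4.1 (Lower bound at a curved switch).** *If the environment has a visible switch of index $r\ge1$, then*
$$E_m^{(1)}\ge c\,m^{-4/r}.$$

The proof, in Appendix A, uses only that each $p_j$ has convex superlevel sets. Place two copies of the switching surface at distance $\delta$ on either side. A convex set either meets the outer copy in measure $O(\delta^{r/2})$, or meets the inner copy almost as much as the outer one. Hence $m$ weights cannot separate the two copies when $\delta\ll m^{-2/r}$. A layer of that thickness contributes $\delta^2$ to the risk.

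**Remark 4.1.** The bound therefore holds for any Borel partition of unity by $m$ quasi-concave functions. This includes hard argmins of affine scores, and soft trees with $m$ leaves and affine logistic gates.

Two natural baselines do worse.

**Proposition 4.2 (Discretization and the true loss).** *Suppose that $f$ is affine in $x$ and has a visible switch of index $k$. Every discretized policy then has excess risk at least $c\,m^{-2/k}$. So does the policy (1) on the regular grid with scores $\ell_j(x)=-\gamma f(x,a_j)$, uniformly over $\gamma\ge0$.*

For small $\gamma$ the latter policy averages the two minima, and for large $\gamma$ it stops interpolating between anchors.

### 4.2 Polynomial Scores

Quadratic scores can follow a curved boundary more closely, and their weights need not be quasi-concave. A polynomial barrier nevertheless remains for every degree. We write $\log^*$ for the iterated logarithm.

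**Proposition 4.3 (Lower bound for degree $q$).** *Let $d=2$, and let $x_0$ be a visible switch with $f$ real-analytic near $(x_0,b_\pm^0)$. Suppose that no nonzero polynomial of degree at most $q$ vanishes on the switching curve near $x_0$. Then*
$$E_m^{(q)}\ge c\,(m\log^*m)^{-q(q+3)}.$$

## 5 Analysis of the Optimal Rates

Our upper bounds use scores on two scales. A large component selects a group of anchors, and a moderate component interpolates within that group.

**Proposition 5.1 (Upper bounds near a switch).** *Let $d\ge2$, and let $x_0$ be a switch with $f$ infinitely differentiable near $(x_0,b_\pm^0)$. If $P$ has a bounded density supported in a sufficiently small neighborhood of $x_0$, then*
$$G_m^{(1)}\le C\,m^{-4/(d-1)}.$$
*If moreover $d=2$ and the index is one, then $G_m^{(2)}\le C\,m^{-10}$.*

The bounds match even when the kernel model behind CLP is correct.

**Corollary 5.2 (A well-specified example).** *Fix $k$, $\sigma$ and the bandwidth of the Gaussian kernel $K_{\mathcal A}$. There is an environment with contexts uniform on a cube of $\mathbb R^{k+1}$, with $\eta\in[-1,0]$, and with $\eta+\frac12$ in the reproducing kernel Hilbert space of $(1+\langle x,x'\rangle)K_{\mathcal A}(a,a')$, such that:*

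1. *the best discretized policy has excess risk $\Theta(m^{-2/k})$;*
2. *$E_m^{(1)}$ and $G_m^{(1)}$ are $\Theta(m^{-4/k})$;*
3. *if $k=1$, then $c\,(m\log^*m)^{-10}\le E_m^{(2)}\le G_m^{(2)}\le C\,m^{-10}$.*

We next allow any context dimension and any number of switches. Let $\Delta(x)$ be the infimum of the positive values of $e(x,b)$ over local minimizers $b$ of $f(x,\cdot)$, with $\inf\emptyset=\infty$. Write $\mathcal A_\rho=[\rho,1-\rho]^k$.

Let $\mathcal F(s,\alpha,B)$ consist of all environments, in all dimensions $d$, where $f$ is affine in $x$ with $C^s$ coefficients and:

- **(i)** almost surely, the derivatives of $f(x,\cdot)$ of order at most $s$ are bounded by $B$;
- **(ii)** almost surely, $e(x,b)\le1/B$ implies $b\in\mathcal A_{1/B}$ and $\nabla_a^2f(x,b)\succeq I/B$;
- **(iii)** $P(\Delta(x)\le\tau)\le B\tau^\alpha$ for all $\tau>0$.

Condition (iii) is void for $\alpha=0$. A bounded density near a switch gives $\alpha=1$.

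**Proposition 5.3 (Worst-case exponent).** *Fix $k$, an integer $s\ge3$, $\alpha\ge0$, and a sufficiently large $B$. Put $\theta=\frac2k\min(1+\alpha,s-1)$. For every $\varepsilon>0$,*
$$c\,m^{-\theta}\le\sup_{\mathcal F(s,\alpha,B)}E_m^{(1)}\le\sup_{\mathcal F(s,\alpha,B)}G_m^{(1)}\le C_\varepsilon\,m^{-\theta+\varepsilon}.$$

The hardest environment may depend on $m$. By Proposition 4.1, however, every fixed environment in $\mathcal F(3,1,B)$ with a visible switch of index $k$ has $E_m^{(1)}=m^{-4/k+o(1)}$.

**Comparison with related work.** Proposition 5.1 of Zenati et al. (2025) bounds the estimation error from $n$ samples by a term of order $\sqrt{m\log n/n}$. In Corollary 5.2, affine scores need $m\gtrsim n^{k/8}$ anchors merely to represent a policy within $n^{-1/2}$ of the greedy one. The sum of their estimation bound and the approximation error is at least of order
$$\min_m\big(\sqrt{m/n}+m^{-4/k}\big)\asymp n^{-4/(8+k)}.$$
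This limits what their bound can give against the greedy policy. It is not a lower bound on the estimation error itself.

## 6 Conclusion and Discussion

The soft-argmin can interpolate accurately within one basin of the loss, but it chooses between basins at the resolution of a hard partition. With affine scores and a visible switch of index $k$, it can therefore at best square the discretization error.

Our upper bounds concern representation. They do not control $\gamma\|\beta\|$ or show that training finds these policies. Large parameters are necessary: inequality (4) below gives $\mathcal E\ge c/(1+\gamma\|\beta\|)$ at any visible switch. We leave open the removal of the factor $m^\varepsilon$ in Proposition 5.3, and the exponent for quadratic scores when $d>2$.

---

Appendix A proves the lower bounds of Section 4. Appendix B gives three tools for building CLP policies, and Appendix C proves the results of Section 5.

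## A Proofs of the Lower Bounds

### A.1 Local Geometry

Near a switch, choose orthonormal coordinates $x-x_0=(v,t)$, with $t$ normal to the switching surface. The surface is a $C^2$ graph $t=F(v)$, and $|g(x)|\asymp|t-F(v)|$.

If the index is $r\geq1$, write $v=(u,w)$ with $u\in\mathbb R^r$, and choose the axes and the sign of $t$ so that $\nabla_u^2F\succeq\kappa I$ near the origin, for some $\kappa>0$. Label the minimizers so that $b_+(x)$ is optimal above the graph. Put $D=|b_+^0-b_-^0|$.

For $x$ close to $x_0$, compactness and nondegeneracy show that $b_\pm(x)$ minimizes $f(x,\cdot)$ among actions within $D/4$ of $b_\pm^0$. Outside these two balls, $e(x,b)\ge c$. Consequently,
$$e(x,b)\ge c\,|t-F(v)|\quad\text{if }\ \pm(t-F(v))>0\ \text{ and }\ |b-b_\pm^0|\ge D/4.\tag{2}$$

Fix $w$ and a small open ball $U\subset\mathbb R^r$, both near the origin. For small $\delta>0$, let $x^\pm(u)$ be the context with coordinates $(u,w,F(u,w)\pm\delta)$. Write $\bar\mu^\pm$, $\bar p_j^\pm$ and $\bar e^\pm$ for the averages over $u\in U$ of $\mu(x^\pm)$, $p_j(x^\pm)$ and $e(x^\pm,\mu(x^\pm))$.

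**Lemma A.1.** *If $|\bar\mu^+-\bar\mu^-|\le D/4$, then $\bar e^++\bar e^-\ge c\delta$.*

*Proof.* Let $\vartheta_\pm$ be the fraction of $U$ on which $|\mu(x^\pm)-b_\pm^0|\ge D/4$. Since $\mathcal A$ has diameter $\sqrt k$, we have $|\bar\mu^\pm-b_\pm^0|\le D/4+\sqrt k\,\vartheta_\pm$. The triangle inequality gives $\vartheta_++\vartheta_-\ge D/(4\sqrt k)$. Now apply (2). ∎

**Lemma A.2 (Convex sets between two surfaces).** *Let $U\subset\mathbb R^r$ be bounded, open and convex, and let $F\in C^2(U)$ satisfy $\nabla^2F\succeq\kappa I$. For a convex Borel set $R\subset\mathbb R^{r+1}$ and $\delta>0$, put*
$$S^\pm=\{u\in U:(u,F(u)\pm\delta)\in R\}.$$
*For every $\lambda\in(0,1)$, either*
$$|S^-|\le\Big(\frac{16\delta}{\kappa(1-\lambda)}\Big)^{r/2}\qquad\text{or}\qquad|S^+|\ge\lambda^{r+1}|S^-|.$$

*Proof.* Let $H=\delta(1+\lambda)/(1-\lambda)$. Call $(u_0,t_0)$ *deep* if $u_0\in U$ and $t_0\ge F(u_0)+H$.

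***Case 1:*** *$R$ has no deep point.* For $u,u'\in S^-$, the midpoint of the two corresponding points lies in $R$. Its height above the graph of $F$ is at least $\kappa|u-u'|^2/8-\delta$, and is less than $H$. Thus
$$\operatorname{diam}(S^-)^2\le\frac{8(H+\delta)}\kappa=\frac{16\delta}{\kappa(1-\lambda)},$$
which gives the first alternative.

***Case 2:*** *$R$ has a deep point $(u_0,t_0)$.* We project toward it. Fix a unit vector $\omega$. For $u_0+\varrho\omega\in U$, set
$$G(\varrho)=F(u_0+\varrho\omega)-t_0,\qquad\phi_\pm(\varrho)=\frac{G(\varrho)\pm\delta}{\varrho},\qquad\Theta(\varrho)=\varrho G'(\varrho)-G(\varrho).$$
The function $\Theta$ is nondecreasing and $\Theta(0)\ge H>\delta$. Hence $\phi_\pm'=(\Theta\mp\delta)/\varrho^2>0$. By convexity,
$$G(\lambda\varrho)+\delta\le\lambda G(\varrho)-(1-\lambda)H+\delta=\lambda(G(\varrho)-\delta).$$
It follows that $\phi_+(\lambda\varrho)\le\phi_-(\varrho)<\phi_+(\varrho)$. There is therefore a unique $T(\varrho)\in[\lambda\varrho,\varrho)$ with $\phi_+(T(\varrho))=\phi_-(\varrho)$, and
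$$T'(\varrho)=\frac{\Theta(\varrho)+\delta}{\Theta(T(\varrho))-\delta}\cdot\frac{T(\varrho)^2}{\varrho^2}\ge\lambda^2.$$

The equality of slopes says that the point of the upper graph at radius $T(\varrho)$ lies on the segment from $(u_0,t_0)$ to the point of the lower graph at radius $\varrho$. Thus $u_0+\varrho\omega\in S^-$ implies $u_0+T(\varrho)\omega\in S^+$. The map $T$ is injective and $T^{r-1}T'\ge\lambda^{r+1}\varrho^{r-1}$. Integration in polar coordinates gives the second alternative. ∎

### A.2 Proof of Proposition 4.1

Each $\log p_j=\ell_j-\log\sum_ie^{\ell_i}$ is concave. Apply Lemma A.2 to $\{p_j>\tau\}$ in the slice with $w$ fixed, and integrate over $\tau\in(0,1)$. This yields
$$\bar p_j^--\bar p_j^+\le(1-\lambda^{r+1})\,\bar p_j^-+C_\lambda\delta^{r/2}.$$
Both $\bar p^+$ and $\bar p^-$ are probability vectors, so
$$|\bar\mu^+-\bar\mu^-|\le\sqrt k\sum_j(\bar p_j^--\bar p_j^+)_+\le\sqrt k\,\big(1-\lambda^{r+1}+C_\lambda m\delta^{r/2}\big).$$
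Fix $\lambda$ with $\sqrt k(1-\lambda^{r+1})\le D/8$. For a small constant $c_0$, Lemma A.1 gives
$$\bar e^++\bar e^-\ge c\delta\qquad\text{for all }0<\delta\le c_0m^{-2/r}.\tag{3}$$
The constants are uniform in small $w$. Integrating over $\delta$ and $w$, and using the lower bound on the density, we obtain $\mathcal E(\mu)\ge c\,m^{-4/r}$. ∎

### A.3 Proof of Proposition 4.2

***Step 1:*** *Discretization.* Since $f$ is affine in $x$, the Hessian of $x\mapsto f(x,b_\pm(x))$ is $-J_\pm^\top(\nabla_a^2f)J_\pm$, where $J_\pm$ is the Jacobian of $b_\pm$. The difference of these two negative semidefinite forms is definite on a $k$-dimensional subspace. Hence one of $J_\pm(x_0)$ has rank $k$.

Call the corresponding minimizer $b^*(x)$. Take a small closed ball $O$ near $x_0$, strictly on the side where it is optimal. On $O\times\mathcal A$ we have $e(x,b)\asymp|b-b^*(x)|^2$. Since $b^*$ is a submersion, the image of $P|_O$ dominates a multiple of Lebesgue measure on some ball. The balls of radius $cm^{-1/k}$ around any $m$ points cover at most half of that ball. This proves the first claim.

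***Step 2:*** *Small $\gamma$.* Any mean $\mu$ that is $\Lambda$-Lipschitz on a fixed neighborhood of a visible switch satisfies
$$\mathcal E(\mu)\ge\frac c{1+\Lambda}.\tag{4}$$
To see this, fix $v$ and consider the segment $|t-F(v)|\le\delta_0$, for a small constant $\delta_0$. If $\mu$ stays at distance at least $D/4$ from the appropriate $b_\pm^0$ on one whole half, then (2) bounds the integral of $e$ along the segment below by a constant. Otherwise $|\mu-b_-^0|$ passes from below $D/4$ to above $3D/4$. It lies between these values on a set of length at least $D/(2\Lambda)$, where $e\ge c$. Integration over $v$ proves (4).

The Jacobian of (1) is $\sum_jp_j(a_j-\mu)\nabla\ell_j^\top$, so here $\Lambda\le C\gamma$. Let $h\asymp m^{-1/k}$ be the grid spacing. For any fixed $K$, (4) settles the case $\gamma\le Kh^{-2}$.

***Step 3:*** *Large $\gamma$.* Fix a small $\zeta>0$. Consider the $x\in O$ for which $b^*(x)$ is at distance between $\zeta h$ and $2\zeta h$ from a grid point $a$. Their probability is bounded below. Every other grid point $a'$ satisfies $f(x,a')-f(x,a)\ge c|a'-a|^2$. For $\gamma\ge Kh^{-2}$ and $K$ large enough,
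$$|\mu(x)-a|\le h\sum_{\nu\in\mathbb Z^k\setminus\{0\}}|\nu|e^{-cK|\nu|^2}\le\zeta h/2.$$
Thus $e(x,\mu(x))\ge c\zeta^2h^2$ on these contexts. ∎

### A.4 Proof of Proposition 4.3

Put $N=q(q+3)/2$. Polynomials of degree at most $q$ in two variables form a space of dimension $N+1$. We use the notation of Appendix A.1 with $v=u\in\mathbb R$. Lemma A.1 does not require $F$ to be convex.

***Step 1:*** *Order of contact.* The functions $u^iF(u)^j$ with $i+j\le q$ are analytic and linearly independent. Their Wronskian is therefore nonzero at some point near $0$. By continuity, there is a small interval $U$ around that point with the following property. For every polynomial $Q$ of degree at most $q$ and unit coefficient norm, the function $\varphi_Q(u)=Q(u,F(u))$ satisfies $|\varphi_Q^{(j)}|\ge c$ throughout $U$, for some $j\le N$.

By Rolle's theorem, $\varphi_Q$ has at most $N$ zeros in $U$. Taking a $j$-th finite difference shows that, on any subinterval $I$,
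$$\sup_I|\varphi_Q|\ge c\,|I|^N.\tag{5}$$

***Step 2:*** *Reduction to hard decisions.* Let $\xi_1,\dots,\xi_m$ be independent standard Gumbel variables, and let $J(x)$ maximize $\ell_j(x)+\xi_j$. The Gumbel representation states that $\mathbb P(J(x)=j)=p_j(x)$. Hence $\mu(x)=\mathbb E\,a_{J(x)}$.

Almost surely the polynomials $\ell_j+\xi_j$ are distinct. Translation in $t$ preserves the degree, so any two of them agree at no more than $N$ points of each curve $x^\pm(U)$.

We use the following bound (Szemerédi, 1974): the upper envelope of $m$ continuous functions on an interval, any two agreeing at no more than $N$ points, has at most $C_Nm\log^*m$ pieces. Up to endpoints, $U$ thus splits into $O(m\log^*m)$ intervals on which $J(x^+)$ and $J(x^-)$ are both constant.

Suppose that they equal $i\ne j$ on such an interval $I$. Normalize $Q=\ell_i+\xi_i-\ell_j-\xi_j$ to unit norm. Then $Q(x^+)\ge0\ge Q(x^-)$, so $|\varphi_Q|\le C\delta$ on $I$. By (5), $|I|\le C\delta^{1/N}$. Averaging over $\xi$ gives
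$$|\bar\mu^+-\bar\mu^-|\le C\,(m\log^*m)\,\delta^{1/N}.$$
Lemma A.1 applies for all $\delta\le c(m\log^*m)^{-N}$. Integration over $\delta$ concludes the proof. ∎

## B Building Soft-Argmin Policies

Fix $q$ and $\rho\in(0,1/4)$. We say that a map has *cost* at most $M$ if it is a limit in $P$-probability of maps (1) with at most $M$ anchors in $\mathcal A_\rho$, repetitions allowed. By bounded convergence, $\mathcal E$ is continuous along such limits.

**Lemma B.1 (Moving to the grid).** *If $\mu$ has cost at most $M$ and $m\ge C_{\rho,k}M$, then $G_m^{(q)}\le\mathcal E(\mu)$.*

*Proof.* Each of the $2^k$ corner cubes of side $\rho$ contains at least $M$ grid points. Assign to each anchor $b\in\mathcal A_\rho$ its own set of $2^k$ grid points, one from each corner. Their convex hull contains $b$: for any direction $\omega$, the point $a$ from the corner with matching signs has $\langle\omega,a-b\rangle\ge0$.

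Replace $b$ by these points, adding the logarithms of the convex weights to its score. Send the intercepts of unused grid points to $-\infty$. In the limit the mean is unchanged. ∎

**Lemma B.2 (Branching).** *Let $\mu_1,\dots,\mu_L$ have costs at most $M_1,\dots,M_L$, and let $Q_1,\dots,Q_L$ have degree at most $q$. If $i(x)$ is the smallest index maximizing $Q_i(x)$, then $x\mapsto\mu_{i(x)}(x)$ has cost at most $\sum_iM_i$.*

*Proof.* It suffices to treat maps of the form (1). Take all their anchors, and add $\Gamma Q_i-i\sqrt\Gamma$ to each score in block $i$. Relative weights within a block do not change. As $\Gamma\to\infty$, the total weight of block $i(x)$ tends to one. ∎

In particular, if $z(x)$ is affine, we may branch on the nearest of finitely many points $z_i$, using $Q_i=2\langle z(x),z_i\rangle-|z_i|^2$.

**Lemma B.3 (Interpolation).** *Let $z(x)\in\mathbb R^p$ be affine. Let $\Phi$ be $C^{n+1}$ on a ball around $z_0$, with $\Phi(z_0)\in\mathcal A_{2\rho}$. There is a map $\mu$ of cost at most $2^{np}$ such that*
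$$|\mu(x)-\Phi(z(x))|\le C|z(x)-z_0|^{n+1}\qquad\text{whenever }|z(x)-z_0|\le c.$$
*The constants depend only on $n,p,k,\rho$, the radius of the ball and the $C^{n+1}$ norm of $\Phi$.*

*Proof.* Let $\sum_{|\nu|\le n}c_\nu\tau^\nu$ be the Taylor polynomial at $0$ of
$$\tau\mapsto\Phi(z_0+K^{-1}\operatorname{artanh}\tau),$$
where $\operatorname{artanh}$ acts coordinatewise. Its constant term is $\Phi(z_0)$ and its other coefficients are $O(1/K)$. Fix $K$ so that $\sum_{\nu\ne0}|c_\nu|\le\rho$.

To each array $\epsilon\in\{\pm1\}^{p\times n}$, assign
$$a_\epsilon=\sum_{|\nu|\le n}c_\nu\prod_{l\le p}\prod_{i\le\nu_l}\epsilon_{li}\in\mathcal A_\rho,\qquad\ell_\epsilon(x)=K\sum_{l,i}\epsilon_{li}\,(z_l(x)-z_{0,l}).$$
Under the softmax weights the signs are independent, and $\epsilon_{li}$ has mean $\tau_l=\tanh(K(z_l(x)-z_{0,l}))$. Hence $\mu(x)=\sum c_\nu\tau^\nu$. Taylor's theorem gives the bound. ∎

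## C Proofs of the Optimal Rates

### C.1 Proof of Proposition 5.1

Let $N=2$ for affine scores and $N=5$ for quadratic scores. Let $H$ be the reciprocal of a large integer, and put $h=H^2$. Fix $\rho$ so that $b_\pm(x)\in\mathcal A_{2\rho}$ near $x_0$.

Branch into cubes of side $H$ covering the support of $P$, in the coordinates $(v,t)$. On each cube, Lemma B.3 with $z=x$ and $n=2N-1$ gives maps $\mu_\pm$ of constant cost such that
$$|\mu_\pm(x)-b_\pm(x)|\le CH^{2N}=Ch^N.$$
On a cube that misses the switching surface, use the map for the optimal side.

There are $O(H^{-(d-1)})$ other cubes. Divide them into columns of width $h$ in $v$, which makes $O(h^{-(d-1)})$ columns in total. In a column centered at $v_0$, put
$$y=v-v_0,\qquad\tau=t-F(v_0)-\langle\nabla F(v_0),y\rangle.$$
For affine scores let $Q=\tau$. For quadratic scores let
$$Q=\tau-A_2y^2-A_3y\tau-A_4\tau^2.$$
In the latter case $F''$ is bounded away from zero. On the curve, the terms $y^2,y\tau,\tau^2$ thus have orders exactly $2,3,4$ in $y$. We can successively choose bounded $A_2,A_3,A_4$ to cancel these orders.

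In both cases $Q=O(h^N)$ on the surface over the base of the column, and $\partial_tQ\ge1/2$ within distance $O(H)$ of it. Branch between $\mu_+$ and $\mu_-$ according to the sign of $Q$. The choice is correct unless $|t-F(v)|\le Ch^N$.

This exceptional set has probability $O(h^N)$, and the wrong local minimizer has excess loss $O(h^N)$ there. Interpolation adds $O(h^{2N})$, because $b_\pm(x)$ are critical points. Thus $\mathcal E=O(h^{2N})$, at cost
$$O(H^{-d}+h^{-(d-1)})=O(h^{-(d-1)}).$$
Apply Lemma B.1 with $h\asymp m^{-1/(d-1)}$. ∎

### C.2 Proof of Corollary 5.2

The Hilbert space of $K_{\mathcal A}$ contains all derivatives of $K_{\mathcal A}(\cdot,0)$. Convolution with the exploration noise maps their span onto the polynomials multiplied by a fixed Gaussian. This space is dense in $C^7(\mathcal A)$.

Replace the $k+2$ coefficient functions of Example 3.1 by sufficiently close elements of this space. By the implicit function theorem, the resulting analytic loss has a switch of index $k$ near the origin.

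For $k=1$, the restrictions of quadratic polynomials to the original switching curve are spanned by $1,u,u^2,e^u,ue^u,e^{2u}$. These functions form a fundamental system of a linear differential equation with constant coefficients, so their Wronskian is nonzero. This property survives the perturbation. No nonzero quadratic polynomial therefore vanishes on the new curve.

Let $P$ be uniform on a small cube centered at the new switch. The new loss is the Gaussian smoothing of a function $\eta_0$ in the stated Hilbert space, and $\eta_0$ is bounded for contexts in the cube. Take $\eta=-\frac12+c\,\eta_0$ with $c$ small. The claims follow from the discretization baseline and Propositions 4.1, 4.2, 4.3 and 5.1. ∎

### C.3 Proof of Proposition 5.3

***Step 1:*** *Selecting a basin.* Take a grid of small spacing $h$, and branch on the grid point $a$ minimizing $f(x,a)$. This is allowed because $f$ is affine in $x$. We have $e(x,a)\le Ch^2$. By (ii), only points of $\mathcal A_{1/B}$ can be selected, so we discard the others and take $\rho=1/(2B)$.

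A step of length $h$ against the gradient shows that $|\nabla_af(x,a)|\le Ch$. By (i) and (ii), $f(x,\cdot)$ is uniformly strongly convex on a ball of fixed radius around $a$. It has a local minimizer $b$ with $|b-a|\le Ch$ and $f(x,b)\le f(x,a)$. Therefore
$$e(x,b)\le Ch^2\,\mathbf 1\{\Delta(x)\le Ch^2\}.\tag{6}$$

***Step 2:*** *Interpolating within the basin.* Let $z(x)\in\mathbb R^p$ list the derivatives of $f(x,\cdot)$ at $a$ of orders $1,\dots,s-1$. Within each branch $z$ is affine, and $p$ depends only on $k$ and $s$. Let $T_z$ be the polynomial of degree at most $s-1$ with these derivatives at $0$ and no constant term.

Let $\mathcal Z$ be the compact set of coefficient vectors bounded by $B$ with $\nabla T_z(0)=0$ and $\nabla^2T_z(0)\succeq I/B$. On a fixed neighborhood of $\mathcal Z$, the implicit function theorem gives a smooth map $\Psi$ with $\nabla T_z(\Psi(z))=0$ and $\Psi=0$ on $\mathcal Z$.

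The vector $z(x)$ is within $Ch$ of $\mathcal Z$, so $|\Psi(z(x))|\le Ch$. Taylor's theorem gives $|\nabla_af(x,a+\Psi(z(x)))|\le Ch^{s-1}$. By strong convexity,
$$|a+\Psi(z(x))-b|\le Ch^{s-1}.$$

Fix $\zeta\in(0,1)$. Branch on the nearest point $z_0$ of an $h^\zeta$-net of $\mathcal Z$, and apply Lemma B.3 to $\Phi=a+\Psi$ with $n=\lceil s/\zeta\rceil$. The resulting mean is within $Ch^{s-1}$ of $b$. By (6) and (iii),
$$\mathcal E(\mu)\le C_\zeta\big(h^{2+2\alpha}+h^{2s-2}\big),$$
at cost $C_\zeta h^{-k-p\zeta}$. No constant depends on $d$. Lemma B.1 with $\zeta$ small proves the upper bound.

***Step 3:*** *Lower bound from the margin.* Use Example 3.1 with $\delta=c_0m^{-2/k}$, as in (3). With probability $\delta^\alpha$, draw $u$ uniformly from $U$ and take $x=x^\pm(u)$ with a fair sign. Otherwise take $x=0$.

For $U$ small and $B$ large, (i) and (ii) hold. We have $\Delta(x^\pm(u))=\delta$, while $\Delta(0)$ is bounded below by a constant. Hence (iii) holds too. Inequality (3) does not involve $P$, and it gives
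$$E_m^{(1)}\ge c\,\delta^{1+\alpha}\ge c\,m^{-2(1+\alpha)/k}.$$

***Step 4:*** *Lower bound from smoothness.* Choose $2m$ disjoint balls in $\mathcal A_{1/4}$, with radius $h\asymp m^{-1/k}$ and centers $u_i$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(y)=y_1$ for $|y|\le1/2$.

Take $x=(u,\xi)$, where $u$ is uniform on the centers and $\xi$ is independent and uniform on $[-1,1]^{2m}$. For a small constant $\zeta>0$, set
$$f(x,a)=\tfrac12|a|^2-\langle u,a\rangle-\zeta h^s\sum_i\xi_i\,\varphi\big((a-u_i)/h\big).$$
Its Hessian in $a$ is at least $I/2$, so $\Delta=\infty$. When $u=u_i$, the minimizer is $u_i+\zeta h^{s-1}\xi_i(1,0,\dots,0)$. Conditions (i)–(iii) hold for large $B$.

The $m$ affine scores depend on $\xi$ only through its orthogonal projection $\Pi\xi$ onto a fixed $m$-dimensional subspace. Put $V=\mathbb E|\xi-\mathbb E[\xi\mid\Pi\xi]|^2$. Strong convexity gives
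$$\mathcal E(\mu)\ge\frac{\zeta^2h^{2s-2}}4\cdot\frac V{2m}.$$

The differential entropy of $\xi$ is $2m\log2$, and its covariance is $I/3$. Apply the chain rule to $\Pi\xi$ and the orthogonal component, and bound each term by the entropy of a Gaussian with the same mean square error:
$$2m\log2\le\frac m2\log\frac{2\pi e}3+\frac m2\log\frac{2\pi eV}m.$$
Thus $V\ge48m/(2\pi e)^2$, and $E_m^{(1)}\ge c\,m^{-2(s-1)/k}$. Together with Step 3, this proves the lower bound. ∎
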